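\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}

\begin{document}

\title{\bf Inference on Spillover Effects from a Single Network with Confounded Social Links and a Misspecified Outcome Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{liu26} estimates population direct and spillover effects by augmented inverse probability weighting, with a propensity score that averages over treatments and ties. The main theorem of that paper requires many unconnected groups of bounded size, a correct score and a correct outcome model. We allow the groups to be joined by dyadically formed ties, so that the data may be a single network, and we allow either model to be wrong. We use a two-stage score that conditions on the treatments of other groups and averages over the ties to them. It equals Liu's score when there are no such ties. Under overlap, for any exposure mapping that depends on a unit's neighbors, the estimator is root-$N$ consistent at every network density. An explicit variance estimator gives asymptotically exact intervals whenever link probabilities tend to zero, however slowly, and 95\% intervals that are a quarter wider remain valid in dense networks. The change of score is needed: with a correct marginal score and a wrong outcome model, the error at mean degree $\nu$ can be of order $\sqrt{\nu/N}$. At bounded mean degree the marginal score does work, and we supply the variance estimator for it that Liu left open.
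\end{abstract}

\noindent{\it Keywords:} Causal Inference, Doubly Robust Inference, Interference, Network Formation, Variance Estimation

\section{Introduction}

People who adopt a treatment differ from people who do not, and people with many adopting friends differ from people with few. \citet{liu26} handles both kinds of selection by regarding treatments and ties as one joint assignment. A model for each yields the probability of a unit's exposure level given covariates, the \textit{marginal score}, which enters an augmented inverse probability weighting (AIPW) estimator. Liu's main result (Proposition~6 there) gives asymptotic normality and a consistent variance estimator under two restrictions. The sample must split into a growing number of unconnected groups of bounded size, and both the score and the outcome model must be correct. For one network with bounded expected degrees, Liu sketches a proof when both models are correct, and lists as open the problem of estimating the variance when only the score is.

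We remove both restrictions. We keep Liu's groups, with unrestricted dependence inside each, and let ties form between them. Groups of size one give a single network of $N$ units. Our main result, Proposition~\ref{prop:main}, gives root-$N$ confidence intervals when either working model is correct. There is no bound on degrees and no smoothness condition on the exposure mapping, and ties may respond to treatment. The intervals are asymptotically exact if link probabilities tend to zero, which permits degrees of any order $o(N)$. With the critical value $1.96$ replaced by $2.45$, they are valid at every density.

The result depends on changing what the score averages over. One treatment enters the exposure of all the adopter's neighbors, so weighting errors caused by treatments are shared by more units as degrees grow. One tie enters exposures at its two ends only. We therefore hold the other groups' treatments fixed and average over the ties to them. Proposition~\ref{prop:fail} shows that the marginal score can lose the root-$N$ rate as soon as degrees diverge. Proposition~\ref{prop:marg} settles Liu's open problem for the marginal score itself, in the sparse setting where it was posed.

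The approach is related to two lines of work. The first conditions on the network. \citet{ogburn} allow one misspecified model and a maximal degree $o(N^{1/2})$, at a rate that can deteriorate with the degree. \citet{emm} obtain the root-$N$ rate for a direct effect when both nuisance estimators are consistent and the dependency graph has degree $o(N^{1/4})$. \citet{ll} cover general exposure effects under restrictions on the growth of neighborhoods. These papers do not need ties to be unconfounded. We do, as Liu does, and this assumption is what lets us drop the degree restrictions. The second line treats the network as random. \citet{leung} studies experiments on sparse random networks. \citet{lw} show that the direct effect in a randomized experiment is root-$N$ estimable even in dense graphs (see also \citealp{pw}); their estimator of an indirect effect, a different estimand from ours, has rate $\sqrt{\nu/N}$ at mean degree $\nu$. \citet{lilunde} separate node-level from edge-level randomness, as we do, to study means in a spatial autoregression. Scores built from a model of tie formation appear in \citet{toulis} and in \citet{chen}, whose limit theory requires small dependence neighborhoods and treats the fitted model as known. For unconnected groups, sandwich variances that tolerate one wrong model are known \citep{liu19}, and we claim nothing new in that special case.

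Section~\ref{sec:ex} presents an example and Section~\ref{sec:setup} the framework. Section~\ref{sec:score} contains the score and the main result, Section~\ref{sec:ext} two extensions, and Section~\ref{sec:conc} the limitations. All proofs are in the Supplementary Information.

\section{A Motivating Example}\label{sec:ex}

Liu's application has 3,018 residents in 16 villages, a mean degree of about fifteen, and 135 adopters. The networks are few, degrees are large, and adoption is rare enough that most residents have zero or one adopting friend. The following design isolates these features.

There are $N$ residents with independent village labels $X_i=\pm1$, each value having probability $1/2$. Adoption indicators $D_i$ are independent Bernoulli$(1/\nu)$. Ties $W_{ij}$ form independently, with probability $p=2\nu/N$ within a village and never across villages. The exposure is own adoption together with the number of adopting neighbors,
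\begin{equation}\label{count}
T_i=(D_i,Z_i),\qquad Z_i=\sum_{j\ne i}W_{ij}D_j .
\end{equation}
Potential outcomes are $Y_i(s)=X_i+\epsilon_{is}$ with independent standard normal errors, so the spillover effect of $t=(0,1)$ relative to $t'=(0,0)$ is zero. The analyst uses the correct assignment model and estimates its two probabilities by sample frequencies. The outcome model omits the village and fits the sample mean at each exposure level.

By chance one village has more adopters than the other, by a relative amount of order $(N/\nu)^{-1/2}$. Its residents are then overrepresented among those with one adopting friend. The marginal score averages over the number of adopters and cannot correct this imbalance. The effective sample size becomes the number of adopters instead of the number of residents. A score that conditions on who adopted does correct it.

\section{Setup}\label{sec:setup}

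\subsection{Notation}

There are $G$ groups. Group $g$ has $N_g$ units, $N=\sum_gN_g$, and $i\in g$ means that unit $i$ belongs to it. We write $i\nsim j$ if $i$ and $j$ are in different groups; sums over $i\nsim j$ run over ordered pairs. Let $O_g=(\bm X_g,\bm D_g,\bm W_g)$ collect the group's covariates (which determine $N_g$), treatments and internal ties. Let $V_g$ consist of $O_g$ and the potential outcomes $Y_i(s)$, $i\in g$, where $s$ ranges over a countable set of exposure levels. Write $\bm X$, $O$ and $V$ for the collections over all groups.

The ties between groups $g$ and $h$ are recorded in one variable $W_{gh}=W_{hg}$ with finitely many values, where $W_{gh}=0$ means that there are none. They may be directed or of several types. The $\sigma$-field $\F$ generated by $O$ and all $W_{gh}$ represents the data other than outcomes.

Limits are taken as $G\to\infty$. All distributions, models and exposure mappings may change with $G$. Parameter dimensions and the generic constants $0<c<C<\infty$ do not. We abbreviate ``with probability approaching one'' to w.p.a.1.

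\subsection{Potential outcomes in linked groups}

\begin{assumption}[Sampling and unconfoundedness]\label{a:samp}
The $V_g$ are independent and identically distributed (i.i.d.), with $1\le N_g\le C$ and $\E[Y_i(s)^4\mid\bm X_g]\le C$. Given $\bm X_g$, the potential outcomes of group $g$ are jointly independent of $(\bm D_g,\bm W_g)$.
\end{assumption}

\begin{assumption}[Ties between groups]\label{a:ties}
Given $V$, the variables $W_{gh}$, $g<h$, are independent, and the law of $W_{gh}$ depends only on $(g,h,O_g,O_h)$.
\end{assumption}

\begin{assumption}[Exposure mapping]\label{a:exp}
$Y_i=Y_i(T_i)$, where for $i\in g$ the exposure $T_i$ is a known function of $O_g$ and of the triples $(h,O_h,W_{gh})$ with $W_{gh}\neq0$.
\end{assumption}

When all $W_{gh}$ vanish, this is the setting of Liu's main theorem. Inside a group, treatments may diffuse, ties may depend on latent attributes, and outcomes may share shocks. When all $N_g=1$, it is a single dyadic network whose link probabilities may depend on covariates and treatments. A few large villages are obtained by making the village a covariate and taking individuals or households as groups.

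\subsection{Causal quantity of interest}

Fix two levels $t\ne t'$ and let $m_{is}=\E[Y_i(s)\mid\bm X_g]$ for $i\in g$. The target is Liu's population effect
\[
\tau=\E\Big[\sum_{i\in g}(m_{it}-m_{it'})\Big]\Big/\E[N_g].
\]
From now on sums over $s$ run over $\{t,t'\}$, with signs $\varsigma_t=1$ and $\varsigma_{t'}=-1$. We put $I_{is}=\one\{T_i=s\}$ and $\|x\|_N^2=N^{-1}\sum_{i,s}|x_{is}|^2$, omitting the sum over $s$ for arrays without that index. A ratio whose numerator contains a vanishing indicator is zero.

\section{A Two-Stage Propensity Score Based Approach}\label{sec:score}

\subsection{The two-stage score}

For $i\in g$, let $A_{is}$ be a known indicator, determined by $O_g$, that equals one whenever $T_i=s$. It records that events inside the group leave level $s$ attainable. The \textit{two-stage score} is
\begin{equation}\label{score}
r_{is}=\pi_{is}\,\rho_{is},\qquad \pi_{is}=\Pr(A_{is}=1\mid\bm X_g),\qquad \rho_{is}=\Pr(T_i=s\mid O).
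\end{equation}
Without ties between groups we take $A_{is}=I_{is}$. Then $\rho_{is}=1$ on $\{T_i=s\}$, and $r_{is}$ equals the marginal score $r^M_{is}=\Pr(T_i=s\mid\bm X)$ there. For a single network with mapping~(\ref{count}) and $s=(d,z)$, we take $A_{is}=\one\{D_i=d\}$. On this event $\rho_{is}$ is the Poisson-binomial probability that $i$ links to exactly $z$ of the realized adopters. Like the marginal score, it can be positive for a unit whose realized degree is below $z$.

Given an estimated score $\hat r$ and an outcome model $\hat\mu$, the AIPW estimator is
\begin{equation}\label{aipw}
\hat\tau=\frac1N\sum_i(\hat a_i+\hat\mu_{it}-\hat\mu_{it'}),\qquad
\hat a_i=\sum_s\varsigma_s\frac{I_{is}(Y_i-\hat\mu_{is})}{\hat r_{is}} .
\end{equation}
We write $\hat\tau^M$ for Liu's estimator, which uses $\hat r^M$ in place of $\hat r$.

\subsection{Why condition on the treatments of others}

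If $\rho_{is}>0$ whenever $A_{is}=1$, the weighting error splits as
\begin{equation}\label{split}
\frac{I_{is}}{r_{is}}-1=\Big(\frac{A_{is}}{\pi_{is}}-1\Big)+\frac{A_{is}}{r_{is}}\,(I_{is}-\rho_{is}).
\end{equation}
The first term involves one group only. The second is centered given $V$, and is then a function of independent ties, each of which is shared by two groups. Sums of either term therefore have variance $O(N)$ at any density. The marginal score lacks this property.

\begin{proposition}[Loss of rate under the marginal score]\label{prop:fail}
In the design of Section~\ref{sec:ex}, let $\nu\to\infty$ and $\nu/N\to0$. Then
\[
\sqrt{N/\nu}\;(\hat\tau^M-\tau)\xrightarrow{d}\mathcal N(0,1),\qquad\text{whereas}\qquad \hat\tau-\tau=O_p(N^{-1/2}).
\]
\end{proposition}

\subsection{Estimation and inference}\label{sec:inf}

The working models are $\pi_{is}(\theta)$ and $\mu_{is}(\beta)$, both functions of $\bm X_g$, and a link model $p_{gh}(\cdot;\gamma)$ of the form in Assumption~\ref{a:ties}. The estimators $(\hat\theta,\hat\beta,\hat\gamma)$ have nonrandom targets $(\theta^*,\beta^*,\gamma^*)$. Hats and stars denote evaluation at these points, and dots denote derivatives in the parameter, taken at the target unless stated otherwise. Let $\E_\gamma$ be expectation over ties under the link model, given $O$, and define
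\begin{gather*}
\rho_{is}(\gamma)=\E_\gamma I_{is},\qquad \rho_{is,js'}(\gamma)=\E_\gamma[I_{is}I_{js'}],\\
\ell_{gh}(\gamma)=\log p_{gh}(W_{gh};\gamma),\qquad
J(\gamma)=\frac1N\sum_{g<h}\E_\gamma\big[\dot\ell_{gh}(\gamma)\dot\ell_{gh}(\gamma)^\top\big].
\end{gather*}
Let $\bar p$ be a nonrandom upper bound on $\Pr(W_{gh}\ne0\mid O)$, valid under the true law and under the link model at $\gamma^*$. If the law of the $W_{gh}$ is specified without a free parameter, all conditions and terms involving derivatives in $\gamma$ are dropped.

\begin{assumption}[Link model]\label{a:link}
$\hat\gamma-\gamma^*=o_p(1)$. On an open convex set containing $\gamma^*$ and, w.p.a.1, $\hat\gamma$, the support of $p_{gh}$ does not depend on $\gamma$, $\ell_{gh}$ is twice continuously differentiable, and for all $O$ and $g$,
\begin{equation}\label{info}
\max_h|\dot\ell_{gh}(\gamma)|\le C,\qquad \sum_{h\ne g}\E_\gamma\big[|\dot\ell_{gh}(\gamma)|^2+|\ddot\ell_{gh}(\gamma)|\big]\le C .
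\end{equation}
The smallest eigenvalue of $J=J(\gamma^*)$ is at least $c$ w.p.a.1.
\end{assumption}

Condition~(\ref{info}) limits each group's share of the information about $\gamma$. It does not bound degrees, because $\gamma$ can be rescaled (Remark~\ref{rem:logit}).

\begin{assumption}[Overlap]\label{a:over}
For $s,s'\in\{t,t'\}$, $\pi^*_{is}\ge c$. W.p.a.1, for all $i$ and all $j\nsim i$: $\hat\pi_{is}\ge c$, $\rho^*_{is}\ge cA_{is}$, and $\rho^*_{is,js'}\ge cA_{is}A_{js'}$.
\end{assumption}

\begin{assumption}[Nuisance estimators]\label{a:nuis}
$\hat\theta$ and $\hat\gamma$ are $\F$-measurable, $\hat\theta-\theta^*=O_p(N^{-1/2})$, $\hat\beta-\beta^*=o_p(1)$, and
\[
\|\hat\pi-\pi^*-\dot\pi^\top(\hat\theta-\theta^*)\|_N+\|\hat\mu-\mu^*-\dot\mu^\top(\hat\beta-\beta^*)\|_N=o_p(N^{-1/2}).
\]
Also $\|\dot\pi(\hat\theta)-\dot\pi\|_N+\|\dot\mu(\hat\beta)-\dot\mu\|_N=o_p(1)$, $|\dot\pi_{is}|\le C$, and $|\mu^*_{is}|+|\dot\mu_{is}|\le M(\bm X_g)$ with $\E M^4\le C$. The estimated influence terms $\hat k_g$ of $\hat\theta$ and $\hat v_g$ of $\hat\beta$ satisfy $\sum_g(|\hat k_g|^2+|\hat v_g|^2)=O_p(N)$.
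\end{assumption}

\begin{assumption}[One correct model]\label{a:one}
At least one of the following holds.
\begin{itemize}
\item[(S)] \emph{The score is correct.} $\pi^*=\pi$, the link model at $\gamma^*$ is the true law, and with $L=\sum_{g<h}\dot\ell_{gh}$,
\[
\hat\theta-\theta^*=\frac1N\sum_gk_g+o_p(N^{-1/2}),\qquad \hat\gamma-\gamma^*=(NJ)^{-1}L+o_p(N^{-1/2}).
\]
Here $k_g=k(O_g)$ is centered, $\E|k_g|^4\le C$, and $\sum_g|\hat k_g-k_g|^2=o_p(N)$.
\item[(O)] \emph{The outcome model is correct.} $\mu^*=m$, and with $\varepsilon_i=Y_i-m_{iT_i}$,
\[
\hat\beta-\beta^*=\frac1N\sum_gv_g+o_p(N^{-1/2}),\qquad v_g=\sum_{i\in g}u_i\varepsilon_i .
\]
Here $u_i$ is a function of $\bm X_g$ and $(T_j)_{j\in g}$, $|u_i|\le M(\bm X_g)$, and $\sum_g|\hat v_g-v_g|^2=o_p(N)$.
\end{itemize}
\end{assumption}

These are the usual expansions of maximum likelihood and least squares. Nothing is assumed about the smoothness of $\rho$, because the next lemma supplies it for every exposure mapping.

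\begin{lemma}[Smoothness of the second-stage score]\label{lem:smooth}
Under Assumptions~\ref{a:samp}--\ref{a:link}, the following hold on the parameter set, uniformly in $O$.
\begin{itemize}
\item[(a)] $\rho_{is}$ and $\rho_{is,js'}$ have bounded first and second derivatives, and $J(\cdot)$ is Lipschitz.
\item[(b)] Fix $s,s'$ and let $R_{ij}=\rho_{is,js'}-\rho_{is}\rho_{js'}$. For all nonnegative $x,y\in\mathbb R^N$,
\[
\sum_{i\nsim j}x_iy_j|R_{ij}(\gamma)|\le C|x||y|,\qquad
\sum_{i\nsim j}x_iy_j|R_{ij}(\tilde\gamma)-R_{ij}(\gamma)|\le C|\tilde\gamma-\gamma||x||y| .
\]
Moreover $|R_{ij}(\gamma^*)|\le\bar p$ for $i\nsim j$.
\end{itemize}
\end{lemma}

By the last bound, the pairwise part of Assumption~\ref{a:over} follows from the rest when $\bar p\to0$.

To define the variance estimator, let
\begin{gather*}
\hat B=\frac1N\sum_{i,s}\varsigma_s\Big(1-\frac{I_{is}}{\hat r_{is}}\Big)\dot\mu_{is}(\hat\beta),\qquad
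\hat H=\frac1N\sum_i\hat a_i\frac{\dot\pi_{iT_i}(\hat\theta)}{\hat\pi_{iT_i}},\qquad
\hat\Gamma=\frac1N\sum_i\hat a_i\frac{\dot\rho_{iT_i}(\hat\gamma)}{\hat\rho_{iT_i}},\\
\hat S_g=\sum_{i\in g}(\hat a_i+\hat\mu_{it}-\hat\mu_{it'}-\hat\tau)+\hat B^\top\hat v_g-\hat H^\top\hat k_g,\qquad
\hat\omega_{ij}=1-\frac{\hat\rho_{iT_i}\,\hat\rho_{jT_j}}{\hat\rho_{iT_i,jT_j}} .
\end{gather*}
A product containing $\hat a_i$ is zero when $T_i\notin\{t,t'\}$. Set
\begin{equation}\label{var}
\hat\sigma^2=\frac1N\sum_g\hat S_g^2+\frac1N\sum_{i\nsim j}\hat a_i\hat a_j\hat\omega_{ij}-\hat\Gamma^\top J(\hat\gamma)^{-1}\hat\Gamma .
\end{equation}
The first term is a cluster-robust sandwich. The second uses the pair weights of \citet{ht}, as \citet{as} do for randomized treatments, and runs over all pairs, linked or not. The third is the reduction in variance from estimating $\gamma$ efficiently \citep{pierce}.

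\begin{proposition}[Doubly robust inference at any density]\label{prop:main}
Suppose Assumptions~\ref{a:samp}--\ref{a:one} hold.
\begin{itemize}
\item[(a)] There are a bounded nonrandom $\sigma_1\ge0$, a random $\sigma_2=O_p(1)$ and, on a possibly enlarged probability space, variables $(\xi_1,\xi_2)$ converging in distribution to two independent standard normals, such that
\begin{equation}\label{rep}
\sqrt N(\hat\tau-\tau)=\sigma_1\xi_1+\sigma_2\xi_2+o_p(1),\qquad \hat\sigma^2=\sigma_1^2+\sigma_2^2+o_p(1).
\end{equation}
In particular $\hat\tau-\tau=O_p(N^{-1/2})$, with no condition on $\bar p$.
\end{itemize}
Suppose also that $\sigma_1^2+\sigma_2^2\ge c$ w.p.a.1.
\begin{itemize}
\item[(b)] If $\bar p\to0$, then $\sigma_2$ can be taken nonrandom, and $\sqrt N(\hat\tau-\tau)/\hat\sigma\xrightarrow{d}\mathcal N(0,1)$.
\item[(c)] For any $\bar p$ and $\alpha\in(0,1)$,
\[
\liminf_{G\to\infty}\Pr\Big(|\hat\tau-\tau|\le\hat\sigma\sqrt{2\log(1/\alpha)/N}\Big)\ge1-\alpha .
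\]
\end{itemize}
\end{proposition}

The analyst need not know which of (S) and (O) holds, and (\ref{var}) has no bandwidth. Without $\bar p\to0$ we cannot exclude dependence between $\sigma_2$ and $\xi_1$, which is why part~(c) uses a larger critical value.

\begin{remark}[Logit links and least squares]\label{rem:logit}
Let $1\le\nu\le G$. Suppose the working model gives each permitted tie between groups, independently, the log-odds $\log(\nu/G)+x_{ij}^\top\vartheta$, where $x_{ij}$ is a bounded function of $(O_g,O_h)$ and $\vartheta$ lies in a bounded open convex set. Put $\gamma=\sqrt\nu\,\vartheta$. The link probabilities $p_{ij}$ are at most $C\nu/G$ and $\dot\ell_{gh}=\nu^{-1/2}\sum_{i\in g,j\in h}(W_{ij}-p_{ij})x_{ij}$, so (\ref{info}) holds for every $\nu$. The log-likelihood is concave with Hessian $-NJ(\gamma)$, and $J(\cdot)$ is Lipschitz. Given the eigenvalue condition and a target away from the boundary, maximum likelihood therefore has the expansion in (S) when the model is correct. When it is wrong but the true link probabilities are $O(\nu/G)$, the score at the pseudo-true value has variance $O(G\nu)$. Then $\hat\gamma-\gamma^*=O_p(\sqrt{\nu/G})=o_p(1)$ if $\nu=o(G)$.

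The estimator $\hat\theta$ can be based on the i.i.d.\ $O_g$, so standard theory applies to it. For a linear outcome model with bounded, nondegenerate regressors, Lemma~\ref{lem:stab}(a) shows that least squares has a nonrandom target when $\bar p\to0$. Under (S), identity~(\ref{split}) shows the same at every density for least squares on levels $t,t'$ weighted by $1/\hat r$.
\end{remark}

\begin{remark}[Overlap at large degree]
Assumption~\ref{a:over} restricts which levels can be compared. For mapping~(\ref{count}) and a fixed $z$, it fails if the expected number of adopting neighbors diverges. It does not fail merely because the number of neighbors diverges, as Section~\ref{sec:ex} shows.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{The marginal score in a single sparse network}

We now take up the setting of Liu's open problem. Groups have size one, the mapping is~(\ref{count}), and $t,t'$ do not change with $N$. The working adoption probabilities are $P_j=P(X_j;\theta)\in[c,1-c]$. The working link probabilities are $p_{ij}=p(X_i,X_j;\gamma)$, with $Np\in[c,C]$ and $p_{ii}=0$. The functions $P$ and $Np$ have bounded first and second derivatives in their parameters. Define
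\[
\hat\lambda_i=\sum_j\hat p_{ij}\hat P_j,\qquad
\hat\kappa_j=\sum_i\hat p_{ij}\hat a_i\Big(\frac{Z_i}{\hat\lambda_i}-1\Big),\qquad
\hat\zeta_j=\hat\kappa_j(D_j-\hat P_j)-\Big(\frac1N\sum_l\hat\kappa_l\dot P_l(\hat\theta)\Big)^{\!\top}\hat k_j .
\]
The coefficient $\hat\kappa_j$ measures how adoption by $j$ shifts the weighted residuals of its potential neighbors. Let $\hat\sigma_M^2$ be~(\ref{var}) with $\hat S_j+\hat\zeta_j$ in place of $\hat S_j$, and with $\hat r^M$ in place of $\hat r$ in $\hat a_i$, $\hat\tau$ and $\hat B$.

\begin{proposition}[Variance estimation for the marginal score]\label{prop:marg}
In this setting, under Assumptions~\ref{a:samp}--\ref{a:one}, there is a bounded nonrandom $\sigma_M$ with $\hat\sigma_M^2-\sigma_M^2=o_p(1)$. If $\sigma_M\ge c$, then $\sqrt N(\hat\tau^M-\tau)/\hat\sigma_M\xrightarrow{d}\mathcal N(0,1)$.
\end{proposition}

\subsection{Flexible nuisance estimators}

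When both nuisance estimators are consistent, they need not be parametric and the corrections in~(\ref{var}) can be dropped.

\begin{proposition}[Product-rate conditions]\label{prop:flex}
Suppose Assumptions~\ref{a:samp}--\ref{a:exp} hold, $\hat r$ is $\F$-measurable, $\pi_{is}\ge c$, and w.p.a.1 $\min(\rho_{is},\hat r_{is})\ge cA_{is}$ for all $i$ and $s\in\{t,t'\}$. Suppose that $\|I(\hat r-r)\|_N$ and $\|\hat\mu-m\|_N$ are $o_p(1)$, that their product is $o_p(N^{-1/2})$, and that one of the following holds.
\begin{itemize}
\item[(i)] W.p.a.1, $\hat\mu$ lies in a nonrandom class of functions of the covariates that contains $m$ and whose $\epsilon$-covering numbers $n(\epsilon)$ in $\|\cdot\|_N$ satisfy $\int_0^{\delta_G}\sqrt{\log n(\epsilon)}\,d\epsilon=o_p(1)$ whenever $\delta_G\to0$.
\item[(ii)] $\hat\mu$ is cross-fitted over a fixed number of nonrandom folds of groups, between which no ties can form.
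\end{itemize}
Then the conclusions of Proposition~\ref{prop:main} hold with $\hat\sigma^2=N^{-1}\sum_g\{\sum_{i\in g}(\hat a_i+\hat\mu_{it}-\hat\mu_{it'}-\hat\tau)\}^2$ and with $\bar p$ referring to the true law.
\end{proposition}

Smooth parametric classes satisfy (i). For scores fitted without using outcomes, the normal limit and variance estimator in Liu's Proposition~6 are therefore the case $\bar p=0$ of Proposition~\ref{prop:flex}.

\section{Conclusion}\label{sec:conc}

When ties are unconfounded and dyadic, one network supports root-$N$ inference on population spillover effects, whatever its density and even if one working model is wrong. For practice, a researcher who doubts the outcome model and faces large degrees should condition the score on who was treated and average only over ties.

The results have limits. Exposure may not depend on ties between two other groups. Ties between groups must be independent given observed variables, and treatments and potential outcomes must be independent across groups. Latent node effects and diffusion are thus allowed only within groups, and the latent-position plug-in of Liu's application is not covered. In dense networks our intervals may be conservative. All results are asymptotic, and we report no simulations.

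\begin{thebibliography}{99}\small
\bibitem[Aronow and Samii(2017)]{as} Aronow, P.~M. and C.~Samii (2017). Estimating average causal effects under general interference, with application to a social network experiment. \textit{Ann. Appl. Stat.} 11, 1912--1947.
\bibitem[Chen et~al.(2026)]{chen} Chen, S., J.~Hu, and Z.~Jiang (2026). Connections as treatment: causal inference with edge interventions in networks. arXiv:2601.07267.
\bibitem[Efron and Stein(1981)]{es} Efron, B. and C.~Stein (1981). The jackknife estimate of variance. \textit{Ann. Statist.} 9, 586--596.
\bibitem[Emmenegger et~al.(2022)]{emm} Emmenegger, C., M.-L. Spohn, T.~Elmer, and P.~B\"uhlmann (2022). Treatment effect estimation with observational network data using machine learning. arXiv:2206.14591.
\bibitem[Finner(1992)]{finner} Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \textit{Ann. Probab.} 20, 1893--1901.
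\bibitem[Gavinsky et~al.(2015)]{gav} Gavinsky, D., S.~Lovett, M.~Saks, and S.~Srinivasan (2015). A tail bound for read-$k$ families of functions. \textit{Random Structures Algorithms} 47, 99--108.
\bibitem[Heyde and Brown(1970)]{hb} Heyde, C.~C. and B.~M. Brown (1970). On the departure from normality of a certain class of martingales. \textit{Ann. Math. Statist.} 41, 2161--2165.
\bibitem[Horvitz and Thompson(1952)]{ht} Horvitz, D.~G. and D.~J. Thompson (1952). A generalization of sampling without replacement from a finite universe. \textit{J. Amer. Statist. Assoc.} 47, 663--685.
\bibitem[Le~Cam(1960)]{lecam} Le~Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. \textit{Pacific J. Math.} 10, 1181--1197.
\bibitem[Leung(2020)]{leung} Leung, M.~P. (2020). Treatment and spillover effects under network interference. \textit{Rev. Econ. Stat.} 102, 368--380.
\bibitem[Leung and Loupos(2022)]{ll} Leung, M.~P. and P.~Loupos (2022). Graph neural networks for causal inference under network confounding. arXiv:2211.07823.
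\bibitem[Li and Wager(2022)]{lw} Li, S. and S.~Wager (2022). Random graph asymptotics for treatment effect estimation under network interference. \textit{Ann. Statist.} 50, 2334--2358.
\bibitem[Li and Lunde(2026)]{lilunde} Li, W. and R.~Lunde (2026). Central limit theorems and network-free inference for heterogeneous spatial autoregressions on sparse graphons. arXiv:2610.40630.
\bibitem[Liu et~al.(2019)]{liu19} Liu, Lan, M.~G. Hudgens, B.~Saul, J.~D. Clemens, M.~Ali, and M.~E. Emch (2019). Doubly robust estimation in observational studies with partial interference. \textit{Stat} 8, e214.
\bibitem[Liu(2026)]{liu26} Liu, Licheng (2026). Identification and estimation of treatment effects from network data with confounded social links. arXiv:2610.14527.
\bibitem[Madiman and Barron(2007)]{mb} Madiman, M. and A.~Barron (2007). Generalized entropy power inequalities and monotonicity properties of information. \textit{IEEE Trans. Inform. Theory} 53, 2317--2329.
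\bibitem[Ogburn et~al.(2024)]{ogburn} Ogburn, E.~L., O.~Sofrygin, I.~D\'iaz, and M.~J. van~der Laan (2024). Causal inference for social network data. \textit{J. Amer. Statist. Assoc.} 119, 597--611.
\bibitem[Park and Wager(2026)]{pw} Park, B. and S.~Wager (2026). Treatment effect estimation under convergent network interference. arXiv:2603.25032.
\bibitem[Pierce(1982)]{pierce} Pierce, D.~A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. \textit{Ann. Statist.} 10, 475--478.
\bibitem[Toulis et~al.(2018)]{toulis} Toulis, P., A.~Volfovsky, and E.~M. Airoldi (2018). Propensity score methodology in the presence of network entanglement between treatments. arXiv:1801.07310.
\bibitem[van~der Vaart and Wellner(1996)]{vw} van~der Vaart, A.~W. and J.~A. Wellner (1996). \textit{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}

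\newpage
\begin{center}{\large\bf SUPPLEMENTARY INFORMATION}\end{center}
\appendix
\section{Proofs}

\subsection{Sums of functions of independent ties}

Let $\eta_{gh}=\eta_{hg}$, $1\le g<h\le G$, be independent, and call $(\eta_{gh})_{h\neq g}$ the \textit{star} of $g$. Functions of the stars form a read-2 family in the sense of \citet{gav}. The first inequality below is a case of the variance drop lemma of \citet{mb}. We prove the whole lemma for completeness and do not count it among our contributions.

\begin{lemma}[Star sums]\label{lem:star}
Let $f_g$ be a square-integrable function of the star of $g$, let $F=\sum_gf_g$, and put $\Lambda_hf_g=\E[f_g\mid\eta_{gh}]-\E f_g$.
\begin{itemize}
\item[(a)] $\var F\le2\sum_g\var f_g$, $\ \sum_h\E(\Lambda_hf_g)^2\le\var f_g$, and $\cov(f_g,f_h)=\E[\Lambda_hf_g\,\Lambda_gf_h]$ for $g\ne h$.
\item[(b)] If $q_{gh}=q_{hg}$ is a function of the stars of $g$ and $h$, then $\var(\sum_{g<h}q_{gh})\le5\sum_g\E(\sum_{h\neq g}|q_{gh}|)^2$.
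\item[(c)] If $\var F>0$, the Kolmogorov distance between the standardized $F$ and $\mathcal N(0,1)$ is at most $C\{\sqrt G\sum_g\E f_g^4/(\var F)^2\}^{1/5}$.
\end{itemize}
\end{lemma}

\begin{proof}
Reveal the $\eta_{gh}$ one at a time, and let $\partial_{gh}$ be the martingale difference operator of the step that reveals $\eta_{gh}$. It annihilates functions that do not depend on $\eta_{gh}$. Put $d_{gh}=\partial_{gh}f_g$, a function of the star of $g$. Then $\partial_{gh}F=d_{gh}+d_{hg}$.

(a) We have $\var F=\sum_{g<h}\E(d_{gh}+d_{hg})^2\le2\sum_g\var f_g$. The second claim is Bessel's inequality. The third holds because $f_g$ and $f_h$ are independent given $\eta_{gh}$.

(b) Let $Q=\sum_{g<h}q_{gh}$ and $Q_g=\sum_{h\ne g}q_{gh}$. Then $\partial_{gh}Q=\partial_{gh}(Q_g+Q_h-q_{gh})$. Squaring and summing gives $\var Q\le3\sum_g\var Q_g+3\sum_{g<h}\var q_{gh}$, which implies the bound.

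(c) For martingale differences $x_k$ with $\varrho^2=\sum_k\E x_k^2$, the theorem of \citet{hb} bounds the Kolmogorov distance between $\sum_kx_k/\varrho$ and $\mathcal N(0,1)$ by
\[
C\Big\{\varrho^{-4}\Big(\sum_k\E x_k^4+\var\sum_kx_k^2\Big)\Big\}^{1/5}.
\]
Let $[f_g]=\sum_hd_{gh}^2$. Burkholder's inequality gives $\E[f_g]^2\le C\E f_g^4$. The sum of the fourth moments of the $\partial_{gh}F$ is at most $8\sum_g\E[f_g]^2$. The sum of their squares is $\sum_g[f_g]+2\sum_{g<h}d_{gh}d_{hg}$. By (a), the first part has variance at most $2\sum_g\E[f_g]^2$. By (b) and Cauchy--Schwarz, the variance of the second is at most a constant times
\[
\sum_g\E\Big([f_g]\sum_hd_{hg}^2\Big)\le\E\Big(\max_g[f_g]\sum_h[f_h]\Big)\le\sqrt G\sum_g\E[f_g]^2 .\qedhere
\]
\end{proof}

By Assumptions~\ref{a:ties} and~\ref{a:exp}, the lemma applies to functions of exposures given $V$, and $\E[I_{is}\mid V]=\rho_{is}$. In particular, for any $V$-measurable array $z$,
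\begin{equation}\label{avg}
\E\Big[\Big|N^{-1/2}\sum_{i,s}z_{is}(I_{is}-\rho_{is})\Big|^2\,\Big|\,V\Big]\le C\|z\|_N^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:smooth} (smoothness of the score)}

Fix $O$, and let $i\in g$, $j\in h$ with $g\ne h$.

(a) Put $L_g=\sum_{l\ne g}\dot\ell_{gl}(\gamma)$. Differentiating a finite sum gives $\dot\rho_{is}(\gamma)=\E_\gamma[I_{is}L_g]$ and $\ddot\rho_{is}(\gamma)=\E_\gamma[I_{is}(L_gL_g^\top+\sum_l\ddot\ell_{gl}(\gamma))]$. The terms of $L_g$ are independent and centered, so both are bounded by~(\ref{info}). For $\rho_{is,js'}$, use the pairs that contain $g$ or $h$. The derivative of $J$ is bounded by $CN^{-1}\sum_{g<h}\E_\gamma[|\dot\ell_{gh}|^3+|\dot\ell_{gh}||\ddot\ell_{gh}|]\le C$.

(b) Let $\lambda_{ih}=\E_\gamma[I_{is}\mid W_{gh}]$ and $\lambda_{jg}=\E_\gamma[I_{js'}\mid W_{gh}]$, and write $\|\cdot\|$ for the standard deviation under $\gamma$. By Lemma~\ref{lem:star}(a), $R_{ij}(\gamma)=\cov_\gamma(\lambda_{ih},\lambda_{jg})$ and $\sum_h\|\lambda_{ih}\|^2\le1$. For nonnegative arrays $\phi,\psi$, Cauchy--Schwarz and bounded group size give
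\begin{equation}\label{cs}
\sum_{g\neq h}\sum_{i\in g,\,j\in h}x_i\phi_{ih}\,y_j\psi_{jg}\le C|x||y|\Big(\max_i\sum_h\phi_{ih}^2\Big)^{1/2}\Big(\max_j\sum_g\psi_{jg}^2\Big)^{1/2}.
\end{equation}
This proves the first bound. Since $\lambda_{ih}\in[0,1]$ is constant on $\{W_{gh}=0\}$, we have $\|\lambda_{ih}\|^2\le\bar p$ at $\gamma^*$, and so $|R_{ij}(\gamma^*)|\le\bar p$.

For the second bound, let $\delta=C_0|\tilde\gamma-\gamma|$ with $C_0$ a large constant. We may assume $\delta\le1/4$, since otherwise the first bound suffices. By~(\ref{info}), the likelihood ratio of $W_{gh}$ between any two points of the segment from $\gamma$ to $\tilde\gamma$ is within $\delta$ of one. Hence for functions $\phi,\psi$ of $W_{gh}$,
\begin{equation}\label{covs}
|\cov_{\tilde\gamma}(\phi,\psi)-\cov_\gamma(\phi,\psi)|\le2\delta\|\phi\|\|\psi\| .
\end{equation}
Write $p_{gh}(\cdot;\tilde\gamma)-p_{gh}(\cdot;\gamma)$ as the integral of $p_{gh}\dot\ell_{gh}$ along the segment. Jensen's inequality and~(\ref{info}) then show that the $\chi^2$-divergences of these laws sum over $h$ to at most $\delta^2$. The $\chi^2$-divergence between the two laws of the star of $g$ is therefore at most $e^{\delta^2}-1\le2\delta^2$, and every function $\Psi$ of this star satisfies
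\begin{equation}\label{chi}
|\E_{\tilde\gamma}\Psi-\E_\gamma\Psi|\le\sqrt2\,\delta\,(\E_\gamma\Psi^2)^{1/2}.
\end{equation}

Let $\tilde\lambda_{ih}$ be $\lambda_{ih}$ computed under $\tilde\gamma$. By~(\ref{covs}), $\sum_h\|\tilde\lambda_{ih}\|^2\le2$. Take functions $\psi_h$ of $W_{gh}$, centered under $\gamma$, with $\sum_h\|\psi_h\|^2=1$, and put $\Psi=\sum_h\psi_h$. By~(\ref{covs}),
\[
\sum_h\cov_\gamma(\tilde\lambda_{ih}-\lambda_{ih},\psi_h)=\cov_{\tilde\gamma}(I_{is},\Psi)-\cov_\gamma(I_{is},\Psi)+O(\delta).
\]
The right side is $O(\delta)$ by~(\ref{chi}) applied to $I_{is}\Psi$ and to $\Psi$. Taking the supremum over $(\psi_h)$ gives $\sum_h\|\tilde\lambda_{ih}-\lambda_{ih}\|^2\le C\delta^2$. Finally,
\[
|R_{ij}(\tilde\gamma)-R_{ij}(\gamma)|\le2\delta\|\tilde\lambda_{ih}\|\|\tilde\lambda_{jg}\|+\|\tilde\lambda_{ih}-\lambda_{ih}\|\|\tilde\lambda_{jg}\|+\|\lambda_{ih}\|\|\tilde\lambda_{jg}-\lambda_{jg}\|,
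\]
and~(\ref{cs}) completes the proof. \hfill$\square$

\subsection{Stability of conditional variances}

Call $\psi_g$ \textit{local} if it is a function of $V_g$ and of the triples $(h,O_h,W_{gh})$ with $W_{gh}\ne0$.

\begin{lemma}[Vanishing link probabilities]\label{lem:stab}
Suppose Assumptions~\ref{a:samp} and~\ref{a:ties} hold, $\bar p\to0$, and $\psi_1,\dots,\psi_G$ are local.
\begin{itemize}
\item[(a)] $\E(\E[\psi_g\mid V]-\E[\psi_g\mid V_g])^2\le\bar p\,\E\psi_g^2$. If $\E\psi_g^2\le C$ for all $g$, then $\sum_g(\psi_g-\E\psi_g)=o_p(G)$.
\item[(b)] Suppose also that the link model is correct and satisfies~(\ref{info}), and that $|\psi_g|\le\bar e_g$ for a function $\bar e_g$ of $V_g$ with $\E\bar e_g^4\le C$. Then $G^{-1}$ times the covariance matrix of $(\sum_g\psi_g,L)$ given $V$ is within $o_p(1)$ of a bounded nonrandom matrix.
\end{itemize}
\end{lemma}

\begin{proof}
Generate $W_{gh}$ from $(O_g,O_h)$ and an independent uniform variable $\eta_{gh}$, in such a way that $W_{gh}=0$ whenever $\eta_{gh}>\bar p$. Fix $g$ and condition on $V_g$. Let $\mathcal B_h=(O_h,\eta_{gh})$ if $\eta_{gh}\le\bar p$, and let $\mathcal B_h$ be a fixed symbol otherwise. The $\mathcal B_h$ are independent and $\psi_g$ is a function of them. Let $\psi_g=\sum_S\psi_{g,S}$ be its orthogonal Hoeffding decomposition, in which $\psi_{g,S}$ depends on $(\mathcal B_h)_{h\in S}$ and is centered in each of these variables.

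Let $K_h$ integrate out $\eta_{gh}$. For a centered function $\phi$ of $\mathcal B_h$, the variable $K_h\phi$ is centered and differs from $\E[\phi\one\{\eta_{gh}\le\bar p\}\mid O_h]$ by a constant. By Cauchy--Schwarz, $\E(K_h\phi)^2\le\bar p\,\E\phi^2$. Applying this one coordinate at a time, with $K_S=\prod_{h\in S}K_h$, gives
\begin{equation}\label{contr}
\E(K_{S'}\psi_{g,S})^2\le\bar p^{\,|S'|}\,\E\psi_{g,S}^2,\qquad S'\subseteq S .
\end{equation}

(a) We have $\E[\psi_g\mid V]-\E[\psi_g\mid V_g]=\sum_{S\ne\emptyset}K_S\psi_{g,S}$, and the terms are orthogonal. This gives the first claim. For the second, $\sum_g(\psi_g-\E[\psi_g\mid V])=O_p(\sqrt G)$ by Lemma~\ref{lem:star}(a). Replacing each $\E[\psi_g\mid V]$ by $\E[\psi_g\mid V_g]$ costs $O_p(G\sqrt{\bar p})$, and the latter variables are independent with bounded variance.

(b) By (a), applied to $\psi_g$ and $\psi_g^2$, $\var(\psi_g\mid V)$ is within $O(\sqrt{\bar p})$ of $\var(\psi_g\mid V_g)$ in $L^1$. These variables are independent with bounded second moments, so $\sum_g\var(\psi_g\mid V)$ is within $o_p(G)$ of its mean.

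Apply Lemma~\ref{lem:star}(a) given $V$. The remaining parts of the covariance matrix are constant multiples of sums over $g\neq h$ of $\E[\Lambda_h\psi_g\,\Lambda_g\psi_h\mid V]$, of $\E[\Lambda_h\psi_g\,\dot\ell_{gh}\mid V]$ and of $\E[\dot\ell_{gh}\dot\ell_{gh}^\top\mid V]$. Here
\[
\Lambda_h\psi_g=\sum_{S\ni h}(1-K_h)K_{S\setminus\{h\}}\psi_{g,S},
\]
again with orthogonal terms. Let $x_{gh}$ be the term $S=\{h\}$. It depends only on $(V_g,O_h,\eta_{gh})$, and $|x_{gh}|\le2\bar e_g$. Since $1-K_h$ is a projection, (\ref{contr}) gives, for $\bar p\le1/2$,
\[
\sum_h\E(\Lambda_h\psi_g-x_{gh})^2\le\sum_{|S|\ge2}|S|\,\bar p^{\,|S|-1}\E\psi_{g,S}^2\le2\bar p\,\E\psi_g^2 .
\]
By Cauchy--Schwarz, replacing $\Lambda_h\psi_g$ by $x_{gh}$ changes each sum by $O(G\sqrt{\bar p})$ in $L^1$.

Each sum now has the form $Q=\sum_{g\ne h}\E[y_{gh}z_{hg}\mid V]$, where each of $y,z$ is either $x$ or a coordinate of $\dot\ell$, and the $(g,h)$ term depends only on $(V_g,V_h)$. Put $\Xi^y_g=\sum_h\E[y_{gh}^2\mid V]$. For a coordinate of $\dot\ell$, this is bounded by~(\ref{info}). For $y=x$, given $V_g$ it is a sum of independent terms in $[0,4\bar e_g^2]$ with total mean at most $\bar e_g^2$. In both cases $\E(\Xi^y_g)^2\le C$. The inequality of \citet{es} bounds $\var Q$ by the sum over $g$ of the second moment of the part of $Q$ that involves $V_g$. With Cauchy--Schwarz, this yields
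\[
\var Q\le2\,\E\Big[\max_g\Xi^y_g\sum_h\Xi^z_h+\max_g\Xi^z_g\sum_h\Xi^y_h\Big]\le CG^{3/2}.
\]
Thus $Q=\E Q+o_p(G)$, and $|\E Q|\le CG$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main} (doubly robust inference)}\label{app:main}

Let $\Omega$ be the event on which the bounds on $\rho^*$ in Assumption~\ref{a:over} and on $J$ in Assumption~\ref{a:link} hold. It is determined by $O$ and $\Pr(\Omega)\to1$, so we work on it. By Lemma~\ref{lem:smooth}(a), the same bounds hold at $\hat\gamma$ with $c/2$, w.p.a.1. Note that $N/G-\E N_g=o_p(1)$. Steps 1--4 assume (S), and Steps 5 and 6 assume (O).

\paragraph{Step 1: expansion under (S).}
Let $e_{is}=Y_i(s)-\mu^*_{is}$ and $\bar e_g=\max_{i\in g,\,s\in\{t,t'\}}|e_{is}|$, so that $\E\bar e_g^4\le C$. Put
\[
b_{is}=\varsigma_sA_{is}e_{is}/r_{is},\qquad a_i=\sum_sb_{is}I_{is}.
\]
The $b_{is}$ are $V$-measurable and $|b_{is}|\le C\bar e_g$. By direct algebra,
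\begin{equation}\label{dec}
\begin{aligned}
\hat\tau={}&\frac1N\sum_i(a_i+\mu^*_{it}-\mu^*_{it'})
+\frac1N\sum_{i,s}\varsigma_sI_{is}e_{is}\Big(\frac1{\hat r_{is}}-\frac1{r_{is}}\Big)\\
&+\frac1N\sum_{i,s}\varsigma_s\Big(1-\frac{I_{is}}{\hat r_{is}}\Big)(\hat\mu_{is}-\mu^*_{is}).
\end{aligned}
\end{equation}
By~(\ref{info}), $L=O_p(\sqrt N)$, so $\hat\gamma-\gamma^*=O_p(N^{-1/2})$. Lemma~\ref{lem:smooth}(a) and Assumption~\ref{a:nuis} then give $\|I/\hat r-I/r\|_N=O_p(N^{-1/2})$ and $\|\hat\mu-\mu^*\|_N=o_p(1)$.

The third term of~(\ref{dec}) is therefore $B_0^\top(\hat\beta-\beta^*)+o_p(N^{-1/2})$, where $B_0=N^{-1}\sum_{i,s}\varsigma_s(1-I_{is}/r_{is})\dot\mu_{is}$. Split $B_0$ by~(\ref{split}). One part is an average of centered i.i.d.\ group terms, and (\ref{avg}) applies to the other. Hence $B_0=O_p(N^{-1/2})$, the third term is $o_p(N^{-1/2})$, and $\hat B=o_p(1)$.

In the second term, replace $\hat\pi$ by $\pi+\dot\pi^\top(\hat\theta-\theta^*)$, at a cost of $o_p(N^{-1/2})$. A Taylor expansion of the reciprocal, with remainder $O_p(N^{-1})$ uniformly in $i$, turns this term into
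\[
-\Big(\frac1N\sum_{i,s}b_{is}I_{is}\frac{\dot\pi_{is}}{\pi_{is}}\Big)^{\!\top}(\hat\theta-\theta^*)
-\Big(\frac1N\sum_{i,s}b_{is}I_{is}\frac{\dot\rho_{is}}{\rho_{is}}\Big)^{\!\top}(\hat\gamma-\gamma^*)+o_p(N^{-1/2}).
\]
By~(\ref{avg}) and the law of large numbers, the two averages are within $o_p(1)$ of
\[
H=\frac1{\E N_g}\,\E\sum_{i\in g}\sum_s\varsigma_s\frac{A_{is}e_{is}\dot\pi_{is}}{\pi_{is}^2}\qquad\text{and}\qquad\Gamma=\frac1N\sum_{i,s}b_{is}\dot\rho_{is}=O_p(1).
\]
Inserting the expansions in (S), we obtain
\begin{equation}\label{lin}
\sqrt N(\hat\tau-\tau)=N^{-1/2}\sum_gU_g+N^{-1/2}F+o_p(1),
\end{equation}
where
\begin{gather*}
U_g=\sum_{i\in g}\Big\{\sum_s\varsigma_s\Big(\frac{A_{is}e_{is}}{\pi_{is}}+\mu^*_{is}\Big)-\tau\Big\}-H^\top k_g,\\
F=\sum_gf_g-\Gamma^\top J^{-1}L,\qquad f_g=\sum_{i\in g}\sum_sb_{is}(I_{is}-\rho_{is}).
\end{gather*}

\paragraph{Step 2: the leading terms.}
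The $U_g$ are i.i.d.\ functions of $V_g$ with bounded fourth moments. They are centered, because $\E[A_{is}e_{is}\mid\bm X_g]=\pi_{is}(m_{is}-\mu^*_{is})$ by Assumption~\ref{a:samp}. Set $\sigma_1^2=\var(U_g)/\E N_g$ and $\sigma_2^2=\var(F\mid V)/N$. Since $\cov(I_{is},L\mid V)=\dot\rho_{is}$ and $\var(L\mid V)=NJ$, the variable $F$ is the residual from the linear projection of $\sum_gf_g$ on $L$, given $V$. Therefore
\begin{equation}\label{s2}
\sigma_2^2=\frac1N\sum_g\var(f_g\mid V)+\frac1N\sum_{g\ne h}\cov(f_g,f_h\mid V)-\Gamma^\top J^{-1}\Gamma,
\end{equation}
and $\sigma_2=O_p(1)$ by~(\ref{avg}).

Given $V$, $F$ is the sum of the centered star functions $f_g-\frac12\Gamma^\top J^{-1}\sum_h\dot\ell_{gh}$. By~(\ref{info}) and independence, their conditional fourth moments are at most $C(\bar e_g^4+|\Gamma|^4)$, and these sum to $O_p(G)$. If $\sigma_2\ge G^{-1/16}$, let $\xi_2=F/(\sqrt N\sigma_2)$. By Lemma~\ref{lem:star}(c), its law given $V$ is within $O_p(G^{-1/20})$ of $\mathcal N(0,1)$. If $\sigma_1\ge G^{-1/16}$, let $\xi_1$ be the standardized sum of the $U_g$, to which Lyapunov's theorem applies. Whenever one of these inequalities fails, let the corresponding $\xi_k$ be an independent standard normal variable; then $\sigma_k\xi_k$ and the corresponding term of~(\ref{lin}) are both $o_p(1)$. Off $\Omega$, put $\sigma_2=0$. The law of $\xi_2$ given $(V,\xi_1)$ converges to $\mathcal N(0,1)$ in probability. This gives the joint limit and the first half of~(\ref{rep}).

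\paragraph{Step 3: the variance estimator under (S).}
The array $I/\hat r-I/r$ is bounded w.p.a.1 and tends to zero in $\|\cdot\|_N$. By Cauchy--Schwarz and the fourth moments of $e$, it follows that $\|\hat a-a\|_N=o_p(1)$. Consequently $\hat H-H$, $\hat\Gamma-\Gamma$ and $J(\hat\gamma)-J$ are $o_p(1)$. The third term of~(\ref{var}) thus matches the third term of~(\ref{s2}).

For the first term, these facts and $\hat B=o_p(1)$ give $\sum_g(\hat S_g-U_g-f_g)^2=o_p(N)$. Given $V$, the average $N^{-1}\sum_g(U_g+f_g)^2$ has variance $O_p(N^{-1})$ by Lemma~\ref{lem:star}(a). Its conditional mean is $N^{-1}\sum_g\{U_g^2+\var(f_g\mid V)\}$. So the first term of~(\ref{var}) equals $\sigma_1^2$ plus the first term of~(\ref{s2}), up to $o_p(1)$.

For the second term, let $\omega_{ij}$ be $\hat\omega_{ij}$ computed at $\gamma^*$. On $\{T_i=s,T_j=s'\}$ it equals $R_{ij}/\rho_{is,js'}$. By overlap and Lemma~\ref{lem:smooth}, summed over the four pairs $(s,s')$,
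\[
\frac1N\sum_{i\nsim j}|\hat a_i\hat a_j\hat\omega_{ij}-a_ia_j\omega_{ij}|\le C\|\hat a-a\|_N(\|\hat a\|_N+\|a\|_N)+C|\hat\gamma-\gamma^*|\,\|a\|_N^2=o_p(1).
\]
Let $q_{gh}=\sum_{i\in g,j\in h}a_ia_j\omega_{ij}$. Then
\[
\E[q_{gh}\mid V]=\sum_{i\in g,\,j\in h}\sum_{s,s'}b_{is}b_{js'}(\rho_{is,js'}-\rho_{is}\rho_{js'})=\cov(f_g,f_h\mid V).
\]
Moreover $|q_{gh}|\le C\bar e_g\bar e_h\bar R_{gh}$, where $\bar R_{gh}$ sums $|R_{ij}|$ over $i\in g$, $j\in h$ and $(s,s')$, and $\bar R_{gg}=0$. The matrix $\bar R$ has bounded operator norm by Lemma~\ref{lem:smooth}(b). Lemma~\ref{lem:star}(b) gives
\[
\var\Big(\sum_{g<h}q_{gh}\,\Big|\,V\Big)\le C\max_g\bar e_g^2\sum_h\bar e_h^2=O_p(G^{3/2}).
\]
So the second terms of~(\ref{var}) and~(\ref{s2}) also differ by $o_p(1)$. This proves part (a) under (S).

\paragraph{Step 4: nonrandom $\sigma_2$ under (S).}
Let $\bar p\to0$. Define $\bar b_{is}$ like $b_{is}$, with $\rho_{is}$ replaced by $\max(c,\E[I_{is}\mid V_g])$. On $\Omega$, $|b_{is}-\bar b_{is}|\le C\bar e_g|\rho_{is}-\E[I_{is}\mid V_g]|$. Lemma~\ref{lem:stab}(a) and Cauchy--Schwarz give $\|b-\bar b\|_N=o_p(1)$. Now $\sigma_2$ is the conditional standard deviation of $N^{-1/2}\sum_{i,s}b_{is}I_{is}$ after projecting out $L$. Projection does not increase variance, so by~(\ref{avg}) replacing $b$ with $\bar b$ changes $\sigma_2$ by $o_p(1)$. The functions $\psi_g=\sum_{i\in g}\sum_s\bar b_{is}I_{is}$ are local and bounded by $C\bar e_g$. After the replacement, $\sigma_2^2$ is $G/N$ times a Schur complement of the matrix in Lemma~\ref{lem:stab}(b), and the eigenvalues of the block being inverted are bounded below. Hence $\sigma_2$ is within $o_p(1)$ of a bounded nonrandom sequence.

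\paragraph{Step 5: expansion and variance estimator under (O).}
Let $w_i=\sum_s\varsigma_sI_{is}/\hat r_{is}$ and $B=N^{-1}\sum_{i,s}\varsigma_s(1-I_{is}/\hat r_{is})\dot\mu_{is}$. Both are $\F$-measurable, $\max_i|w_i|\le C$ w.p.a.1, and $B=O_p(1)$. We have the identity
\begin{equation}\label{decO}
\hat\tau-\tau=\frac1N\sum_i(m_{it}-m_{it'}-\tau)+\frac1N\sum_iw_i\varepsilon_i+\frac1N\sum_{i,s}\varsigma_s\Big(1-\frac{I_{is}}{\hat r_{is}}\Big)(\hat\mu_{is}-m_{is}).
\end{equation}
Its last term is $B^\top(\hat\beta-\beta^*)+o_p(N^{-1/2})$. So~(\ref{lin}) holds with
\[
U_g=\sum_{i\in g}(m_{it}-m_{it'}-\tau),\qquad F=\sum_gf_g,\qquad f_g=\sum_{i\in g}(w_i+B^\top u_i)\varepsilon_i .
\]
By Assumptions~\ref{a:samp} and~\ref{a:ties}, given $\F$ the potential outcomes of different groups are independent, and those of group $g$ have their law given $\bm X_g$. The $f_g$ are thus conditionally independent and centered, with fourth moments summing to $O_p(G)$. Set $\sigma_1^2=\var(U_g)/\E N_g$ and $\sigma_2^2=\var(F\mid\F)/N$. The construction of $(\xi_1,\xi_2)$ in Step~2 applies, with $\F$ in place of $V$ and Lyapunov's theorem in place of Lemma~\ref{lem:star}(c).

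Put $a_i=w_i\varepsilon_i$. Then $\|\hat a-a\|_N\le C\|\hat\mu-m\|_N=o_p(1)$. We may therefore replace $\hat a$ by $a$ in $\hat H$ and $\hat\Gamma$ and, by Lemma~\ref{lem:smooth}(b), in the second term of~(\ref{var}). All three then have mean zero given $\F$. The first two have conditional variance $O_p(N^{-1})$. For the third, terms from distinct unordered pairs of groups are conditionally uncorrelated. Its conditional variance is at most $CN^{-2}\sum\hat\omega_{ij}^2$, summed over $i\nsim j$ with $T_i,T_j\in\{t,t'\}$, which is $O_p(N^{-1})$ by Lemma~\ref{lem:smooth}(b). So $\hat H$ and the last two terms of~(\ref{var}) are $o_p(1)$. Since also $\hat B-B=o_p(1)$, we get $\sum_g(\hat S_g-U_g-f_g)^2=o_p(N)$. Chebyshev's inequality given $\F$ yields $N^{-1}\sum_g(U_g+f_g)^2=\sigma_1^2+\sigma_2^2+o_p(1)$. This proves part (a) under (O).

\paragraph{Step 6: nonrandom $\sigma_2$ under (O).}
Let $\bar p\to0$ and put $\bar r_{is}=\pi^*_{is}\max(c,\E[\rho^*_{is}\mid O_g])$. Lemma~\ref{lem:smooth}(a), and Lemma~\ref{lem:stab}(a) applied to ties drawn from the working model at $\gamma^*$, give $\|I/\hat r-I/\bar r\|_N=o_p(1)$. With $\bar r$ in place of $\hat r$, $B$ is an average of local functions. By Lemma~\ref{lem:stab}(a) it is within $o_p(1)$ of a bounded nonrandom $\bar B$. Next, $N\sigma_2^2$ is the sum over $g$ of a quadratic form in $(w_i+B^\top u_i)_{i\in g}$. The matrix of this form is the covariance of $(\varepsilon_i)_{i\in g}$ given $\F$, a bounded function of $\bm X_g$ and $(T_i)_{i\in g}$. Substituting $\bar r$ and $\bar B$ changes $\sigma_2$ by $o_p(1)$ and leaves an average of local functions bounded by $C(1+M^2)$. Lemma~\ref{lem:stab}(a) applies once more.

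\paragraph{Step 7: conclusion.}
Part (b) follows from~(\ref{rep}) and Step~4 or~6, by passing to subsequences along which $(\sigma_1,\sigma_2)$ converges. For part (c), (\ref{rep}) and Cauchy--Schwarz give $\sqrt N|\hat\tau-\tau|/\hat\sigma\le(\xi_1^2+\xi_2^2)^{1/2}+o_p(1)$. The $1-\alpha$ quantile of the $\chi^2_2$ law is $2\log(1/\alpha)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:fail} (loss of rate)}

Let village $x\in\{+,-\}$ have $N_x$ residents and $Q_x$ adopters. Then $N_x=N/2+O_p(\sqrt N)$ and $N_x-Q_x=(1-1/\nu)N/2+O_p(\sqrt N)$. By the central limit theorem for multinomial counts, the two variables $\sqrt{N/(2\nu)}\,(2\nu Q_x/N-1)$ converge to independent standard normals.

The fitted marginal score of level $(0,z)$ in village $x$ is $1-\hat P$ times the probability of $z$ under a Binomial$(N_x-1,\hat p\hat P)$ law, where $\hat P$ and $\hat p$ are the sample frequencies. Since $N\hat p\hat P\to2$ in probability, for $z\in\{0,1\}$ the scores of the two villages tend to $e^{-1}$ and differ by $O_p(N^{-1/2})$. Residuals sum to zero at each level. Therefore $\hat\tau^M=\bar Y_1-\bar Y_0+O_p(N^{-1/2})$, where $\bar Y_z$ is the sample mean at level $(0,z)$.

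Given $V$, a non-adopter in village $x$ reaches level $(0,z)$ with probability $\rho_{xz}=(Q_xp)^z(1-p)^{Q_x-z}$, which tends to $e^{-1}$ in probability. By~(\ref{avg}), the number who do is $(N_x-Q_x)\rho_{xz}+O_p(\sqrt N)$. Hence
\[
\bar Y_z=\frac{\rho_{+z}-\rho_{-z}}{\rho_{+z}+\rho_{-z}}+O_p(N^{-1/2})=\tanh(y_z/2)+O_p(N^{-1/2}),
\]
where $y_z=z\log(Q_+/Q_-)+(Q_+-Q_-)\log(1-p)=O_p(\sqrt{\nu/N})$. It follows that $\hat\tau^M=\frac12\log(Q_+/Q_-)+o_p(\sqrt{\nu/N})$. The delta method gives the stated limit.

For $\hat\tau$ we check the conditions of Proposition~\ref{prop:main} under (S). Take $A_{is}=1-D_i$, $\theta^*=\pi_{is}=1-1/\nu$ and $k_i=1/\nu-D_i$. The link model is an intercept-only logit as in Remark~\ref{rem:logit}, with $J\to1/2$ in probability. The outcome model is linear, and its two coefficients tend to $\beta^*=0$. Overlap holds because $\rho_{xz}\to e^{-1}$ and $\bar p=p\to0$. Thus $\hat\tau-\tau=O_p(N^{-1/2})$. Since $\sigma_1^2\ge\E\var(U_i\mid O_i)\ge2$, part (b) of that proposition applies as well. \hfill$\square$

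\subsection{Proof of Proposition~\ref{prop:marg} (marginal score)}

We use the inequality of \citet{lecam}: a sum of independent Bernoulli$(q_j)$ variables is within total variation distance $\sum_jq_j^2$ of the Poisson law with the same mean. Let $\operatorname{Po}(z;\lambda)=e^{-\lambda}\lambda^z/z!$ and $\hat x_i=\sum_j\hat p_{ij}(D_j-\hat P_j)$. For $s=(d,z)$ and $D_i=d$, uniformly in $i$,
\begin{equation}\label{poi}
\hat r^M_{is}=\hat\pi_{is}\operatorname{Po}(z;\hat\lambda_i)+O(N^{-1}),\qquad
\hat r_{is}=\hat\pi_{is}\operatorname{Po}(z;\hat\lambda_i+\hat x_i)+O(N^{-1}).
\end{equation}
The $\hat\lambda_i$ lie in a compact subset of $(0,\infty)$, so $\hat r^M$ is bounded below. Also $\|\hat\lambda-\lambda(X)\|_N=o_p(1)$, where $\lambda(x)=\E[Np(x,X_1;\gamma^*)P(X_1;\theta^*)]$.

\paragraph{Step 1: comparison with the two-stage estimator under (S).}
In this step $\hat a_i$ denotes the two-stage version, and $a_i$ and $e_{is}$ are as in Step~1 of Appendix~\ref{app:main}. Let $x_i=\sum_jp_{ij}(D_j-P_j)$, so that $\|x\|_N=O_p(N^{-1/2})$. By Hoeffding's inequality and a union bound, $\max_i|x_i|=O_p(\sqrt{\log N/N})$, and the same holds with $\dot p_{ij}$ in place of $p_{ij}$. A Taylor expansion gives, uniformly in $i$,
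\[
\hat x_i=x_i-\sum_jp_{ij}\dot P_j^\top(\hat\theta-\theta^*)+O_p(\log N/N).
\]
By~(\ref{poi}), $\hat r_{is}/\hat r^M_{is}-1=(z/\hat\lambda_i-1)\hat x_i+O(\hat x_i^2+N^{-1})$. Put $y_i=a_i(Z_i/\lambda(X_i)-1)$ and $\hat y_i=\hat a_i(Z_i/\hat\lambda_i-1)$, so that $\|\hat y-y\|_N=o_p(1)$. Then
\[
\hat\tau^M-\hat\tau=\frac1N\sum_i\hat a_i\Big(\frac{\hat r_{iT_i}}{\hat r^M_{iT_i}}-1\Big)=\frac1N\sum_iy_i\Big\{x_i-\sum_jp_{ij}\dot P_j^\top(\hat\theta-\theta^*)\Big\}+o_p(N^{-1/2}).
\]
By~(\ref{avg}), at a cost of $O_p(N^{-1})$ we may replace $y_i$ by its conditional mean given $V$. On $\Omega$ this mean is $\bar y_i=\sum_s\varsigma_sA_{is}e_{is}\pi_{is}^{-1}(z_s/\lambda(X_i)-1)$, where $z_s$ is the count in level $s$. It is a function of $V_i$ alone.

Let $\kappa(x)=\E[Np(X_1,x;\gamma^*)\bar y_1]$, a bounded function. For $i\ne j$, the variable $(D_j-P_j)\{Np_{ij}\bar y_i-\kappa(X_j)\}$ is centered given $V_i$ and also given $V_j$. Its average over $i\ne j$ is therefore $O_p(N^{-1})$. Moreover $\E\{\sum_ip_{ij}\bar y_i-\kappa(X_j)\}^2=O(N^{-1})$. Together these give
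\[
\hat\tau^M-\hat\tau=\frac1N\sum_j\zeta_j+o_p(N^{-1/2}),\qquad\zeta_j=\kappa(X_j)(D_j-P_j)-\E[\kappa(X_1)\dot P_1]^\top k_j .
\]
Thus~(\ref{lin}) holds for $\hat\tau^M$ with $U_j+\zeta_j$ in place of $U_j$. These are again i.i.d., centered functions of $V_j$ with bounded fourth moments.

\paragraph{Step 2: the variance estimator under (S).}
By~(\ref{poi}), the marginal and two-stage versions of $\hat a$ differ by $o_p(1)$ in $\|\cdot\|_N$, and those of $\hat B$ by $o_p(1)$. Hence $\max_j|\hat\kappa_j-\sum_ip_{ij}y_i|=o_p(1)$. By~(\ref{avg}), $\sum_ip_{ij}(y_i-\bar y_i)$ has conditional second moment $O_p(N^{-1})$, uniformly in $j$. So $\|\hat\kappa-\kappa(X)\|_N=o_p(1)$, and then $\|\hat\zeta-\zeta\|_N=o_p(1)$. Steps 2--4 of Appendix~\ref{app:main} now apply with $U_j+\zeta_j$ in place of $U_j$. Since $\bar p\le C/N$, they give the claim with $\sigma_M^2=\var(U_j+\zeta_j)+\sigma_2^2$.

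\paragraph{Step 3: case (O).}
Steps 5 and 6 of Appendix~\ref{app:main} use three properties of the score in the weights: it is $\F$-measurable, it is bounded below, and it is close in $\|\cdot\|_N$ to a function of $O_g$ that is bounded below. By~(\ref{poi}), $\hat r^M$ has all three. In $\hat\kappa_j$, replacing $\hat a_i$ by $w_i\varepsilon_i$ costs $o_p(1)$ uniformly in $j$, and the result has second moment $O(N^{-1})$ given $\F$. Hence $\|\hat\zeta\|_N=o_p(1)$, and the added term does not affect the limit of the variance estimator. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:flex} (flexible nuisance estimators)}

It suffices to show that the last term of~(\ref{decO}) is $o_p(N^{-1/2})$. Steps 5--7 of Appendix~\ref{app:main} then apply with $B=0$, with the true score in the definition of $\bar r$, and with only the cluster-robust term in the variance estimator.

The product-rate condition lets us replace $\hat r$ by $r$ in that term. Let $\Omega$ now be the event that $\rho_{is}\ge cA_{is}$ for all $i$ and $s\in\{t,t'\}$. By~(\ref{split}), on $\Omega$ the term equals $-N^{-1/2}\mathbb G(\hat\mu-m)$, where
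\[
\mathbb G(\Delta)=N^{-1/2}\sum_{i,s}\varsigma_s\Delta_{is}\Big\{\Big(\frac{A_{is}}{\pi_{is}}-1\Big)+\one_\Omega\frac{A_{is}}{r_{is}}(I_{is}-\rho_{is})\Big\}.
\]
The inequality of \citet{finner} states that $\E\prod_g\phi_g\le\prod_g(\E\phi_g^2)^{1/2}$ for nonnegative functions $\phi_g$ of the stars. Apply it with Hoeffding's lemma to the second part of $\mathbb G$, given $O$. Then apply Hoeffding's lemma to the first part, which is a sum of independent group terms given $\bm X$. For every $\bm X$-measurable $\Delta$ and real $u$, this gives
\[
\E[\exp\{u\,\mathbb G(\Delta)\}\mid\bm X]\le\exp(Cu^2\|\Delta\|_N^2).
\]

Under (i), choose $\delta_G\to0$ with $\|\hat\mu-m\|_N\le\delta_G$ w.p.a.1. Dudley's bound for sub-Gaussian processes \citep[Corollary~2.2.8]{vw} shows that the supremum of $|\mathbb G(\mu-m)|$ over members $\mu$ of the class within $\delta_G$ of $m$ has conditional mean at most $C\int_0^{\delta_G}\sqrt{\log n(\epsilon)}\,d\epsilon=o_p(1)$.

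Under (ii), the data in different folds are independent, and $\rho_{is}$ depends only on the fold of $i$. Treat each fold separately, with $\Omega$ restricted to that fold. Given $\bm X$ and the other folds, $\hat\mu-m$ is fixed on the fold. The same exponential bound shows that its contribution to $\mathbb G$ is $O_p(\|\hat\mu-m\|_N)=o_p(1)$. \hfill$\square$

\end{document}
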